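\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pt}{\mathsf{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title{The Limits of Two-Point Zeroth-Order Optimization\\ with Heavy-Tailed Noise and Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

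\begin{abstract}
Clipped two-point estimators find Goldstein stationary points when the noise has a bounded $p$-th moment, $p\in(1,2]$. We determine how far this guarantee extends when a fraction $\eta$ of the samples obeys no moment bound. Suppose the clean slopes have $L^p$ norm at most one in each direction and $\sqrt d$ in total, and $\eta\le d^{-1/2}$. Against i.i.d.\ outliers, the best accuracy attainable from $N$ differences along uniformly random directions has order $(\eta+\eta\sqrt d/\log N)^{1-1/p}$. Clipping is therefore nearly optimal in this class, and the class needs $\exp(\Omega(\sqrt d))$ samples to remove the dimension. If the outliers may react to the queries, the optimal accuracy over all algorithms with $k$ evaluations per sample has order $(\eta+\eta\sqrt{d/k})^{1-1/p}$, and more samples do not improve it. In contrast, a polynomial-time two-point method that learns the covariance of its directions attains the dimension-free accuracy $O(\eta^{1-1/p})$ against i.i.d.\ outliers, even when they are arbitrary measurable functions. All three rates are tight.
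\end{abstract}

\section{Introduction}

We study the search for approximate stationary points of
\begin{equation}\label{eq:obj}
 f(x)=\E_{\xi\sim\cP}[F(x;\xi)],\qquad x\in\R^d,
\end{equation}
from values of the sample functions $F(\cdot;\xi)$, which may be nonconvex and nonsmooth. Liu and Luo~\cite{LL} assume that the Lipschitz constant of a sample satisfies $\E[L(\xi)^p]\le L^p$. Their method, ZOCOON, evaluates each sample at two points along a uniformly random direction and clips the resulting gradient estimate. It finds a $(\delta,\epsilon)$-Goldstein stationary point with $O(d^{\frac{p}{2(p-1)}}\delta^{-1}\epsilon^{-\frac{2p-1}{p-1}})$ evaluations. Under this assumption, giving up gradients affects the running time but not the attainable accuracy.

Clipping also protects against failed simulations and bad data. It is thus natural to seek the same conclusion when the moment bound holds for only a $1-\eta$ fraction of the samples. The accuracy then has a positive floor. For first-order methods, this floor is governed by the size $G$ of the noise in a \emph{single direction}, and it equals $G\sqrt\eta$ for $p=2$~\cite{Prasad,Sever}. The distinction matters because $L$ can be much larger than $G$. For additive noise $\ip{\xi}{x}$ with a spherically symmetric $\xi$, the ratio $\kappa=L/G$ has order $\sqrt d$.

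We ask whether two function values per sample suffice to reach the first-order floor. Table~\ref{tab} gives the answer.
\begin{itemize}
\item They do not suffice if the directions are uniformly random. This holds for every rule that might replace clipping, and already for linear noise and i.i.d.\ outliers. A retuned version of the estimator in~\cite{LL} is optimal in this class up to a logarithm.
\item They do not suffice for any algorithm if the outliers may react to the queries. One needs to evaluate the \emph{same} sample $\Omega(\kappa^2)$ times.
\item They do suffice against i.i.d.\ outliers if the directions are learned. The key fact is that a complex exponential of the two-point difference, suitably averaged, is a characteristic function of the direction. This is true however irregular the sampled function is.
\end{itemize}
These results concern the attainable accuracy. Our upper bounds use polynomially many samples, and we do not optimize that polynomial.

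\begin{table}[t]
\centering
\caption{Minimax stationarity, up to constants for fixed $p$, once $N$ exceeds a fixed polynomial in the parameters. Here $\kappa=L/G\in[1,\sqrt d]$ and $\eta\le1/\kappa$. The lower bounds hold for every $N\geq3$.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Outliers & Algorithms & Accuracy & $p=2$, $\kappa=\sqrt d$\\
\midrule
oblivious & isotropic two-point & $G(\eta+\eta\kappa/\log N)^{1-1/p}$ & $G\sqrt\eta\,(1+d/\log^2N)^{1/4}$\\
adaptive & $k\ge2$ values per sample & $G(\eta+\eta\kappa/\sqrt k)^{1-1/p}$ & $G\sqrt\eta\,(1+d/k)^{1/4}$\\
oblivious & $k\ge2$ values per sample & $G\eta^{1-1/p}$ & $G\sqrt\eta$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Paper Organization}
Section~\ref{sec:related} discusses earlier work and the ideas we borrow. Section~\ref{sec:prelim} defines the models. Section~\ref{sec:method} states the results, proves the lower bounds and analyzes the new algorithm. Section~\ref{sec:concl} lists open questions. The appendix proves the remaining upper bounds.

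\section{Related Work}\label{sec:related}

Zhang et al.~\cite{Zhang} began the complexity theory of Goldstein stationarity. For function values with bounded second moments, Lin et al.~\cite{Lin} obtained polynomial rates. Kornowski and Shamir~\cite{KS} reached $O(d\delta^{-1}\epsilon^{-3})$, which Xia and Yuan~\cite{XY} proved optimal in a range of parameters. Heavy-tailed versions appear in~\cite{Kornilov,LL,Bakkali}. These works do not allow arbitrary outliers. Another line allows a small bounded error in every value~\cite{SV,RL}, whereas our errors are rare and unbounded.

Robust mean estimation~\cite{DKK,LRV} gives first-order methods with dimension-free error~\cite{Prasad,Sever}. Egger et al.~\cite{Egger} combine robust aggregation with zeroth-order estimates. Used as a black box, this approach pays for the covariance of the two-point estimator, and gives $L\sqrt\eta$ for linear noise with $p=2$. That is $G\sqrt{\eta d}$ in the last column of Table~\ref{tab}. The closest lower bounds we know concern passive observations, in robust regression~\cite{Gao} and in mean estimation with missing coordinates~\cite{HR}. We know of no earlier tight bound when the algorithm chooses where to evaluate each sample. When whole samples are observed, adaptive and oblivious contamination are equivalent up to a polynomial increase in sample size~\cite{BV}. They differ here because the adaptive adversary sees the queries.

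Several ingredients have precedents. Bahmani~\cite{Bahmani} estimates means robustly from the empirical characteristic function. Our covariance update implements the spectral filter of~\cite{DKK} with Gaussian weights. Gaussian damping appears in~\cite{LRV}, and Gaussian averaging over directions in~\cite{DL}. Reading a gradient from the Fourier transform of $e^{iF}$ is the idea of Jordan's quantum algorithm~\cite{Jordan}. We also use frequency matching from null estimation~\cite{CJ}, extrapolation in the noise level~\cite{CS}, direction-by-direction truncation~\cite{LM}, and the observation that near symmetry reduces clipping bias~\cite{CWH}.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|Y\|_p=(\E|Y|^p)^{1/p}$. The letters $c,C$ denote positive absolute constants. All random functions are jointly measurable.

\begin{assumption}\label{as:L}
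Each $F(\cdot;\xi)$ is $L(\xi)$-Lipschitz, and $\|L(\xi)\|_p\le L$.
\end{assumption}
\begin{assumption}\label{as:G}
For all $x,y\in\R^d$, $\|F(x;\xi)-F(y;\xi)\|_p\le G\|x-y\|$.
\end{assumption}
\begin{assumption}\label{as:gap}
The objective satisfies $f(0)-\inf f\le\Delta$.
\end{assumption}

Assumption~\ref{as:L} is that of~\cite{LL}. It implies Assumption~\ref{as:G} with $G=L$, so the latter only names a second parameter. By Jensen's inequality, $f$ is $G$-Lipschitz. Throughout, the parameters are known to the algorithm and satisfy
\[
 p\in(1,2],\quad \eta\in(0,\tfrac12],\quad 1\le\kappa:=L/G\le\sqrt d,\quad \Delta\ge\delta G,\quad k\ge2,\quad N\ge3 .
\]

\begin{definition}
The Goldstein subdifferential $\partial_\delta f(x)$ is the convex hull of the Clarke subgradients of $f$ on the closed ball $\Ball(x,\delta)$. We set $\|\nabla f(x)\|_\delta=\min\{\|g\|:g\in\partial_\delta f(x)\}$.
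\end{definition}

\begin{definition}
An \emph{$(N,k)$-algorithm} uses at most $N$ sample functions and evaluates each at most $k$ times. It may be randomized, choose every query adaptively, and return to earlier samples.

An \emph{isotropic two-point algorithm} is the following special case. For each new sample $\tilde F$, it chooses a center $y$ and a radius $r$ by any rule. It then draws an independent uniform unit vector $w$, and observes $w$ and $\tilde F(y+rw)-\tilde F(y-rw)$.
\end{definition}

ZOCOON is an isotropic two-point algorithm, as are the methods of~\cite{Lin,KS}.

\begin{definition}
Under \emph{oblivious} contamination, the sample functions are i.i.d.\ from $(1-\eta)\cP+\eta\cQ$, where $\cQ$ is an arbitrary law on functions $\R^d\to\R$.

Under \emph{adaptive} contamination, each sample is drawn from $\cP$ when first evaluated. An adversary sees the instance and the samples and queries so far. It may change the answers for at most $\eta N$ samples.
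\end{definition}

The minimax risk is the infimum over algorithms of the supremum of $\E\|\nabla f(\hat x)\|_\delta$ over instances and contaminations, where $\hat x$ is the output. For $(N,k)$-algorithms we denote it by $\cR_{\rm ob}(N,k)$ and $\cR_{\rm ad}(N,k)$ in the two models. For isotropic two-point algorithms under oblivious contamination we write $\cR_{\rm iso}(N)$.

Let $f_\delta(x)$ be the average of $f$ over $\Ball(x,\delta)$.

\begin{lemma}[see \cite{Lin}]\label{lem:smooth}
If $f$ is $G$-Lipschitz, then $f_\delta$ is $G$-Lipschitz and differentiable, $|f_\delta-f|\le\delta G$, and $\nabla f_\delta(x)=\frac d\delta\E[f(x+\delta w)w]\in\partial_\delta f(x)$ for a uniform unit vector $w$. In particular, $\nabla f_\delta$ is $H$-Lipschitz with $H:=dG/\delta$.
\end{lemma}

\section{Methodology}\label{sec:method}

\subsection{The Algorithm and Main Results}

All three rates are values of one function. With $\alpha=1-1/p\in(0,\frac12]$, define
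\[
 \cE(T)=G\min\{1,\ \eta(1+\kappa/T)\}^{\alpha},\qquad T\in[1,\infty].
\]

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:L}--\ref{as:gap},
\[
 \cR_{\rm iso}(N)\ge c\,\cE(\log N),\qquad
 \cR_{\rm ad}(N,k)\ge c\,\cE(\sqrt k),\qquad
 \cR_{\rm ob}(N,k)\ge c\,G\eta^\alpha .
\]
In the hard instances, each sample is a known smooth convex function plus a random linear function.
\end{theorem}

The third inequality is the standard first-order floor, included for completeness.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:L}--\ref{as:gap}, if $N\ge\big(d\Delta/(\eta\delta G)\big)^C$, then
\[
 \cR_{\rm iso}(N)\le \frac{C}{p-1}\,\cE(\log N),\qquad
 \cR_{\rm ad}(N,k)\le C\,\cE(\sqrt k),\qquad
 \cR_{\rm ob}(N,2)\le C\,G\eta^\alpha .
\]
The last bound is attained with polynomially many arithmetic, trigonometric and eigenvector operations, and does not use Assumption~\ref{as:L}.
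\end{theorem}

For example, take $\kappa=\sqrt d$. A fraction $\log N/\sqrt d$ of oblivious outliers forces error $\Omega(G)$ on every isotropic two-point algorithm. This is no better, up to a constant, than returning the starting point. The next result locates the estimator of~\cite{LL} within this class.

\begin{proposition}\label{prop:clip}
Let $\rho=\eta(1+\kappa)<1$ and let $w$ be a uniform unit vector. Clip the vector $\frac{d}{2\delta}(\tilde F(x+\delta w)-\tilde F(x-\delta w))w$ at norm $\tau=\sqrt{2d}\,L\rho^{-1/p}$. Under oblivious contamination, the average $\hat g$ of $\lceil2d/\eta^2\rceil$ independent copies satisfies $\E\|\hat g-\nabla f_\delta(x)\|\le7\cE(1)$.
\end{proposition}

By Lemma~\ref{lem:descent} below, clipping thus attains accuracy $O(\cE(1))$. By Theorem~\ref{thm:lower}, no other processing of such differences gains more than a factor $O((\log N)^\alpha)$.

To escape this bound we change the directions. Fix $x\in\R^d$ and $\theta,h>0$. Given $w\in\R^d$, draw a new sample $\tilde F$ and a uniform point $y\in\Ball(x,\delta)$, and compute
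\begin{equation}\label{eq:Z}
 D(w)=\frac{\tilde F(y+hw)-\tilde F(y-hw)}{2h},\qquad
 Z(w)=\mathbf 1\{y+hw,\ y-hw\in\Ball(x,\delta)\}\;e^{i\theta D(w)} .
\end{equation}
Algorithm~\ref{alg} uses the real part of $Z$ to find directions in which outliers have a large influence, and samples more widely along them. It then estimates the gradient from the imaginary part.

\begin{algorithm}[t]
\caption{Two-point gradient estimator with learned directions}\label{alg}
\textbf{Input:} point $x$
\begin{algorithmic}[1]
\STATE Set $\theta=\eta^{1/p}/G$, $h=\eta\delta/d$, $n=\lceil d^2/\eta\rceil$, $b=\lceil3d^4/\eta^2\rceil$ and $\Sigma_0=I/d$.
\FOR{$j=0,\dots,n-1$}
\STATE Let $\hat S_j$ be the average of $(\Sigma_j^{-1}-\Sigma_j^{-1}ww^\top\Sigma_j^{-1})\re Z(w)$ over $b$ draws $w\sim\mathcal N(0,\Sigma_j)$.
\STATE Let $v_j$ be a unit eigenvector for the largest eigenvalue of $\hat S_j$.
\STATE Set $\Sigma_{j+1}=\Sigma_j+v_jv_j^\top/n$.
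\ENDFOR
\STATE \textbf{Return} the average $\hat g$ of $\theta^{-1}\Sigma_n^{-1}w\im Z(w)$ over $b$ draws $w\sim\mathcal N(0,\Sigma_n)$.
\end{algorithmic}
\end{algorithm}

\subsection{Lower Bound Analysis}

We prove Theorem~\ref{thm:lower} with one family of instances. Let $T$ be $\log N$, $\sqrt k$ or $\infty$, according to the bound being proved. For a small absolute constant $c_0\le1/60$, set
\[
 \rho=c_0\min\{1,\eta(1+\kappa/T)\},\qquad \mu=G\rho^\alpha/3,\qquad \gamma=\kappa/\sqrt d\le1 .
\]
Then $\mu\ge\sqrt{c_0}\,\cE(T)/3$ and
\begin{equation}\label{eq:budget}
 \rho\min\{1,T/\kappa\}\le2c_0\eta .
\end{equation}
Let $B\sim\mathrm{Bernoulli}(\rho)$ and $\Gamma\sim\mathcal N(0,I_d)$ be independent. For a unit vector $v$, define
\[
 F_v(x;B,\Gamma)=\frac{\mu B}{\rho}\ip{v+\gamma\Gamma}{x}+\psi(x),\qquad \psi(x)=\mu\sqrt{\|x\|^2+4\delta^2}.
\]
The objective is $f_v(x)=\mu\ip vx+\psi(x)$.

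\begin{lemma}\label{lem:hard}
These instances satisfy Assumptions~\ref{as:L}--\ref{as:gap}. If $\ip vx\ge0$, then $\|\nabla f_v(x)\|_\delta\ge\mu/2$.
\end{lemma}
\begin{proof}
We have $\|\mu B/\rho\|_p=G/3$, and $\psi$ is $(G/3)$-Lipschitz. Hence the Lipschitz constant of a sample has $L^p$ norm at most $G(1+\kappa)/3+G/3\le L$. Each difference quotient has $L^p$ norm at most $G(1+\gamma)/3+G/3\le G$. Also $f_v\ge0$ and $f_v(0)=2\delta\mu\le\Delta$.

If $\ip vx\ge0$ and $y\in\Ball(x,\delta)$, then $\ip vy\ge-\delta$, so $\ip{v}{\nabla f_v(y)}\ge\mu/2$. This inequality passes to convex combinations.
\end{proof}

In each model it now suffices to find $v$ and a contamination with
\begin{equation}\label{eq:goal}
 \Prob(\ip v{\hat x}\ge0)\ge2/5,
\end{equation}
since the risk is then at least $\mu/5$.

\begin{proof}[Proof of Theorem~\ref{thm:lower} for oblivious contamination]
Take $v=\pm e_1$. Write $\pt_a$ for the unit point mass at $a$, and $\|\pi\|$ for the total mass of $|\pi|$. For a finite signed measure $\pi$ on $\R$, let $\mathsf N[\pi]$ be the image of $\pi\otimes\mathcal N(0,I_d)$ under
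\[
 (a,\Gamma)\mapsto\frac\mu\rho\ip{ae_1+\gamma\Gamma}{\cdot}+\psi .
\]
The clean laws are $\cP_\pm=(1-\rho)\pt_\psi+\rho\,\mathsf N[\pt_{\pm1}]$. Let $\nu=\nu^+-\nu^-$ be a signed measure with $\nu(\R)=0$ and $\rho\|\nu\|/2\le\eta$. Define probability laws $\cQ_\pm$ by
\[
 \eta\cQ_\pm=(1-\eta)\rho\,\mathsf N[\nu^\mp]+\big(\eta-(1-\eta)\rho\|\nu\|/2\big)\pt_\psi .
\]
The two contaminated laws then differ by $(1-\eta)\rho\,\mathsf N[\sigma]$, where $\sigma=\pt_1-\pt_{-1}-\nu$.

For $T=\infty$, take $\nu=\pt_1-\pt_{-1}$. The two laws coincide, which proves the bound on $\cR_{\rm ob}$.

For $T=\log N$, we cancel only the low frequencies. Fix a smooth even function $\chi$ that equals one on $[-1,1]$ and zero outside $[-2,2]$. Let $K_\omega$ have Fourier transform $\chi(\cdot/\omega)$. By scaling, $\|K_\omega\|_{L^1}\le C$ and $\|K_\omega'\|_{L^1}\le C\omega$. With a large absolute constant $C_0$, set
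\[
 s=\log(C_0N),\qquad \omega=6s/\kappa,\qquad \nu=(\pt_1-\pt_{-1})*K_\omega .
\]
Then $\|\nu\|\le C\min\{1,\omega\}$. Once $C_0$ is fixed, \eqref{eq:budget} gives $\rho\|\nu\|/2\le\eta$ for small enough $c_0$. Moreover $\|\sigma\|\le C$, and $\hat\sigma$ vanishes on $[-\omega,\omega]$. Therefore $\sigma*K_{\omega/2}=0$.

Consider one query of an isotropic algorithm. Subtract the contribution of $\psi$ and divide by $2r\mu/\rho$. The result is zero for the sample $\psi$, and is $aw_1+\gamma\ip\Gamma w$ otherwise. It does not depend on the center or the radius. The algorithm therefore sees $N$ i.i.d.\ pairs, each consisting of a direction and this number.

Given $w$ with $w_1\ne0$, the two laws of the number are within total variation distance $\|\sigma*\varphi_b\|_{L^1}$, where $b=\gamma/|w_1|$ and $\varphi_b$ is the $\mathcal N(0,b^2)$ density. For $\omega b\ge1$,
\[
 \|\sigma*\varphi_b\|_{L^1}
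 \le\|\sigma\|\,\|\varphi_b-\varphi_b*K_{\omega/2}\|_{L^1}
 =\|\sigma\|\,\|\varphi_1-\varphi_1*K_{\omega b/2}\|_{L^1}
 \le Ce^{-(\omega b)^2/16}.
\]
The last step uses $\|u\|_{L^1}\le C(\|\hat u\|_{L^2}+\|\hat u'\|_{L^2})$ for $\hat u(t)=e^{-t^2/2}(1-\chi(2t/(\omega b)))$. This function and its derivative vanish for $|t|\le\omega b/2$ and are bounded by $C(1+|t|)e^{-t^2/2}$.

With probability at least $1-2e^{-s}$ we have $|w_1|\le\sqrt{2s/d}$, and then $(\omega b)^2\ge18s$. The two laws of the whole transcript are thus within total variation distance $CNe^{-s}\le1/5$. Hence $\Prob_+(\hat x_1\ge0)+\Prob_-(\hat x_1\le0)\ge4/5$, which gives \eqref{eq:goal} for one of the two signs.
\end{proof}

For adaptive contamination, the adversary will hide $v$ completely. It must do so without knowing the later queries to a sample. Coupling the answers one at a time would alter a sample with $B=1$ with probability of order $k/\kappa$. Tracking the running maximum of a likelihood ratio reduces this to $\sqrt k/\kappa$.

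\begin{proof}[Proof of Theorem~\ref{thm:lower} for adaptive contamination]
Draw $v$ uniformly from the unit sphere. We first ignore the budget.

\emph{The adversary.} Apart from $\psi$, each sample is linear. By Gram--Schmidt, each query either is determined by earlier answers for that sample, or evaluates its linear part at a unit vector orthogonal to the earlier ones. The adversary respects these linear relations and leaves samples with $B=0$ alone.

Consider a sample with $B=1$ and successive orthonormal query vectors $u_1,u_2,\dots$. After division by $\mu\gamma/\rho$, the $j$-th true answer is $s_j+\ip{\Gamma}{u_j}$, where $s_j=\ip v{u_j}/\gamma$. Let $y_j$ be the reported answer, and put
\[
 \Lambda_j=\exp\Big(\sum_{l\le j}(s_ly_l-s_l^2/2)\Big),\qquad
 \Lambda_j^*=\max_{0\le l\le j}\Lambda_l,\qquad a_j=\Lambda_j/\Lambda_j^*\in(0,1].
\]
We write $\Lambda_j^*(y)$ and $a_j(y)$ for these quantities when $y_j=y$. Every sample starts \emph{intact}. If it is intact at its $j$-th query and the true answer is $y$, the adversary reports $y$ with probability $\Lambda_{j-1}^*/\Lambda_j^*(y)$. Otherwise the sample becomes \emph{marked} for good. For a marked sample, including one just marked, the adversary draws $y_j$ from the density proportional to $\varphi_1(y)(1-a_j(y))$.

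\emph{The transcript hides $v$.} Condition on $v$, all the variables $B$, and the algorithm's random seed. We show by induction over the queries that, given the reported history:
\begin{enumerate}
\item the hidden states (status and $\Gamma$) of different samples are independent;
\item a sample with $B=1$ and $j$ queries so far is intact with probability $a_j$;
\item given also that it is intact, the part of its $\Gamma$ orthogonal to $u_1,\dots,u_j$ is standard Gaussian.
\end{enumerate}
The next query is a function of the history and involves one sample. The joint density for that sample to stay intact and to report $y$ is
\[
 a_{j-1}\,\varphi_1(y-s_j)\,\frac{\Lambda_{j-1}^*}{\Lambda_j^*(y)}=\varphi_1(y)\,a_j(y).
\]
The remaining probability is $\int\varphi_1(1-a_j)$, so the marked case contributes exactly $\varphi_1(y)(1-a_j(y))$. Hence $y_j$ is standard Gaussian given the history, and Bayes' rule gives (2). Properties (1) and (3) persist because the step uses no other sample and no other component of $\Gamma$.

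The joint law of the transcript and the variables $B$ therefore does not depend on $v$. In particular, $\Prob(\ip v{\hat x}\ge0)\ge1/2$.

\emph{The budget.} Fix a sample and condition on $B=1$. Let $J\le k$ be its final number of query vectors, and put $W_j=\sum_{l\le j}s_ly_l$ and $V=\sum_{l\le J}s_l^2$. The query vectors are independent of $v$, so $\E V\le k/(d\gamma^2)=k/\kappa^2$. Indexed by the algorithm's queries, $W$ is a martingale with $\E W_J^2=\E V$. Also
\[
 1-a_J\le\log(\Lambda_J^*/\Lambda_J)\le\max_{0\le j\le J}W_j-W_J+V/2 .
\]
By Doob's inequality, the sample is marked with probability at most
\[
 \min\{1,\ 2\sqrt k/\kappa+k/(2\kappa^2)\}\le3\min\{1,\sqrt k/\kappa\}.
\]
By \eqref{eq:budget}, the expected number of marked samples is at most $6c_0\eta N\le\eta N/10$. Let the adversary stop interfering just before it would exceed its budget. By Markov's inequality this happens with probability at most $1/10$. So \eqref{eq:goal} holds on average over $v$, and hence for some $v$.
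\end{proof}

\subsection{Convergence Analysis}

All our upper bounds use normalized gradient descent on $f_\delta$.

\begin{lemma}\label{lem:descent}
Let $\epsilon>0$, $\beta=\epsilon/H$ and $M=\lceil4H\Delta/\epsilon^2\rceil$. Set $x_1=0$ and $x_{t+1}=x_t-\beta\hat g_t/\|\hat g_t\|$, with $0/0=0$. If $\hat x$ is uniform on $x_1,\dots,x_M$, then
\[
 \E\|\nabla f(\hat x)\|_\delta\le\epsilon+\frac2M\sum_{t=1}^M\E\|\hat g_t-\nabla f_\delta(x_t)\| .
\]
If $\epsilon\ge G\eta^\alpha$, then $M=O(d\Delta/(\eta\delta G))$.
\end{lemma}
\begin{proof}
For any vectors $g$ and $\hat g$, we have $\ip{g}{\hat g/\|\hat g\|}\ge\|g\|-2\|\hat g-g\|$. Hence
\[
 f_\delta(x_{t+1})\le f_\delta(x_t)-\beta\|\nabla f_\delta(x_t)\|+2\beta\|\hat g_t-\nabla f_\delta(x_t)\|+H\beta^2/2 .
\]
Sum over $t$, and use $f_\delta(0)-\inf f_\delta\le\Delta+\delta G\le2\Delta$ and $\nabla f_\delta\in\partial_\delta f$.
\end{proof}

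The next lemma shows that, as far as the statistic $Z$ can tell, an arbitrary outlier is a mixture of linear functions.

\begin{lemma}\label{lem:char}
For any law of $\tilde F$, the function $\Phi(w)=\E Z(w)$ is the characteristic function of a random vector $z\in\R^d$. Let $\Phi_{\cP}$ be this function for the clean law. Put $m=\theta\nabla f_\delta(x)$ and $\zeta=dh/\delta$. If $\theta G\le1$, then
\begin{align}
 |\Phi_{\cP}(w)-1-i\ip mw|&\le2(\theta G\|w\|)^p+\zeta\|w\|+\zeta\|w\|^2/2,\label{eq:lin}\\
 1-\re\Phi_{\cP}(w)&\le\theta^p\,\E_{\cP}|D(w)|^p+\zeta\|w\|.\label{eq:real}
\end{align}
\end{lemma}
\begin{proof}
Fix $\tilde F$ and write $\Ball=\Ball(x,\delta)$. The function $U(y)=\mathrm{vol}(\Ball)^{-1/2}\mathbf 1_{\Ball}(y)e^{i\theta\tilde F(y)/(2h)}$ has unit $L^2$ norm. If $y+hw$ and $y-hw$ lie in $\Ball$, then so does $y$. By Plancherel's theorem for the unitary Fourier transform,
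\[
 \E_yZ(w)=\int U(y+hw)\overline{U(y-hw)}\,dy=\int e^{2ih\ip tw}|\hat U(t)|^2\,dt .
\]
This is a characteristic function, and so is its average over $\tilde F$.

The indicator in \eqref{eq:Z} vanishes only if $\|y-x\|>\delta-h\|w\|$, which has probability at most $\zeta\|w\|$. For clean samples, $\|D(w)\|_p\le G\|w\|$ and
\[
 \E D(w)=\frac{f_\delta(x+hw)-f_\delta(x-hw)}{2h}.
\]
This is within $Hh\|w\|^2/2=\zeta G\|w\|^2/2$ of $\ip{\nabla f_\delta(x)}{w}$. The two bounds now follow from $|e^{it}-1-it|\le2|t|^p$ and $1-\cos t\le|t|^p$.
\end{proof}

The vector $z$ is never observed. However, averaging over Gaussian directions gives access to its moments under Gaussian weights, and this is enough to filter it.

\begin{lemma}\label{lem:filter}
Under Assumption~\ref{as:G} and oblivious contamination, Algorithm~\ref{alg} uses $O(d^6/\eta^3)$ samples and satisfies $\E\|\hat g-\nabla f_\delta(x)\|\le43\,G\eta^\alpha$.
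\end{lemma}
\begin{proof}
Let $\Phi$ and $z$ belong to the contaminated law, and let $\E_z$ average over $z$ alone. Here $(\theta G)^p=\zeta=\eta$ and $|\Phi-\Phi_{\cP}|\le2\eta$. So \eqref{eq:lin} gives
\begin{equation}\label{eq:key}
 |\Phi(w)-1-i\ip mw|\le5\eta(1+\|w\|^2)\qquad\text{for all }w.
\end{equation}
Define the weights $q_j=e^{-z^\top\Sigma_jz/2}$ and the matrices $S_j=\E_z[q_jzz^\top]$. For $w\sim\mathcal N(0,\Sigma_j)$ and $u=\Sigma_j^{-1}w$, Gaussian integration by parts gives
\[
 \E_we^{i\ip zw}=q_j,\qquad \E_w[ue^{i\ip zw}]=iq_jz,\qquad \E_w[(\Sigma_j^{-1}-uu^\top)e^{i\ip zw}]=q_jzz^\top .
\]
Thus $\hat S_j$ and $\theta\hat g$ are conditionally unbiased for $S_j$ and $\E_z[q_nz]$. Since $\Sigma_j^{-1}\preceq dI$, we have $\E\|u\|^2\le d^2$ and $\E\|\Sigma_j^{-1}-uu^\top\|_F^2\le\E\|u\|^4\le3d^4$. As $|Z|\le1$, the choice of $b$ yields
\begin{equation}\label{eq:sampling}
 \E\|\hat S_j-S_j\|\le\eta,\qquad \E\|\theta\hat g-\E_z[q_nz]\|\le\eta .
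\end{equation}

\emph{The weights remove little mass.} Since $\tr\Sigma_n=2$, averaging the real part in \eqref{eq:key} over $w\sim\mathcal N(0,\Sigma_n)$ gives
\begin{equation}\label{eq:mass}
 \E_z[1-q_n]\le15\eta .
\end{equation}

\emph{The weighted second moment is small.} Let $a=\ip z{v_j}$. Then $q_ja^4\le a^4e^{-a^2/(2d)}\le3d^2$. Using $1-e^{-t}\ge t-t^2/2$, we get
\[
 \E_z[q_j-q_{j+1}]=\E_z[q_j(1-e^{-a^2/(2n)})]\ge\frac{v_j^\top S_jv_j}{2n}-\frac{3d^2}{8n^2}.
\]
Summing over $j$ and using \eqref{eq:mass} gives $\frac1n\sum_jv_j^\top S_jv_j\le31\eta$. The weights decrease with $j$, so
\[
 \|S_n\|\le\|S_j\|\le v_j^\top S_jv_j+2\|\hat S_j-S_j\| .
\]
Averaging over $j$ and using \eqref{eq:sampling} gives $\E\|S_n\|\le33\eta$.

\emph{The weighted mean is accurate.} For any unit vector $v$ and $a=\ip zv$, we have $|q_na-\sin a|\le q_na^2/2+(1-q_n)$. By \eqref{eq:key}, $|\E_z\sin a-\ip mv|\le10\eta$. Hence
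\[
 \|\E_z[q_nz]-m\|\le\|S_n\|/2+25\eta .
\]
Together with \eqref{eq:sampling}, this gives $\E\|\theta\hat g-m\|\le43\eta$. Finally, $\eta/\theta=G\eta^\alpha$.
\end{proof}

Lemmas~\ref{lem:descent} and~\ref{lem:filter}, with $\epsilon=G\eta^\alpha$, prove the bound on $\cR_{\rm ob}(N,2)$ in Theorem~\ref{thm:upper}. The other two bounds and Proposition~\ref{prop:clip} are proved in Appendix~\ref{app:upper}.

\subsection{Nonconvex Smooth Guarantee}

Suppose that $\nabla f$ is $H_0$-Lipschitz. Then $\|\nabla f(x)\|_\delta\le\|\nabla f(x)\|\le\|\nabla f(x)\|_\delta+H_0\delta$. Choose $\delta=\cE(T)/H_0$. The gradients of our hard instances have Lipschitz constant $\mu/(2\delta)\le H_0$. Both theorems therefore hold for the risk $\E\|\nabla f(\hat x)\|$ over $H_0$-smooth objectives, provided $\Delta\ge G\cE(T)/H_0$.

\section{Conclusion}\label{sec:concl}

Once outliers are allowed, the uniformly random directions of ZOCOON impose an accuracy floor that no replacement for clipping removes. Learning the directions removes it for oblivious outliers. For adaptive outliers, the only remedy is to evaluate each sample more often.

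Two questions remain open. We do not know the optimal number of samples needed to reach each floor. Also, the estimators in the appendix that attain $\cE(\sqrt k)$ and $\cE(\log N)$ search over a net of directions, and we do not know whether these rates can be reached efficiently.

\appendix

\section{Supporting Lemmas}

Let $[u]_\lambda$ be the projection of $u\in\R$ onto $[-\lambda,\lambda]$, and put $R(u)=u-[u]_\lambda$.

\begin{lemma}\label{lem:bias}
If $\|Y\|_p,\|Y'\|_p\le\lambda\rho^{1/p}$, then every random variable $t$ satisfies
\[
 \E|t(R(Y)-R(Y'))|\le\sqrt2\,\rho^\alpha\|t(Y-Y')\|_p .
\]
\end{lemma}
\begin{proof}
The function $R$ is $1$-Lipschitz. The difference $R(Y)-R(Y')$ vanishes unless $\max\{|Y|,|Y'|\}>\lambda$, an event of probability at most $2\rho$. Apply H\"older's inequality.
\end{proof}

Fix a $\frac12$-net $\mathcal V$ of the unit sphere with at most $5^d$ points.

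\begin{lemma}\label{lem:net}
Given numbers $A(v)$ for $v\in\mathcal V$, let $\hat g$ minimize $\max_{v\in\mathcal V}|A(v)-\ip gv|$ over $\|g\|\le G$. Then
\[
 \|\hat g-\nabla f_\delta(x)\|\le4\max_{v\in\mathcal V}|A(v)-\ip{\nabla f_\delta(x)}v| .
\]
\end{lemma}
\begin{proof}
The vector $\nabla f_\delta(x)$ is feasible, and $\|u\|\le2\max_{v\in\mathcal V}|\ip uv|$ for every $u$.
\end{proof}

\section{Convergence Analysis of the Remaining Estimators}\label{app:upper}

For the relevant $T$, put $\rho=\eta(1+\kappa/T)$. If $\rho\ge1$, every output has error at most $G=\cE(T)$. We therefore assume $\rho<1$ and write $\epsilon=\cE(T)=G\rho^\alpha$.

\subsection{Clipped Two-Point Guarantee}

\begin{proof}[Proof of Proposition~\ref{prop:clip}]
For a clean sample, the estimator is $d[D]_\lambda w$, where $\lambda=\tau/d$ and $D=(F(x+\delta w;\xi)-F(x-\delta w;\xi))/(2\delta)$. Given $\xi$, the function $D$ is odd and $L(\xi)$-Lipschitz in $w$. The Poincar\'e inequality on the sphere gives $\|D\|_p\le\sqrt{2/d}\,L=\lambda\rho^{1/p}$; for $d=1$ this bound is immediate.

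Fix a unit vector $v$ and set $t=\ip wv$. Let $D'$ be the value of $D$ at the reflected direction $w-2tv$. Conditionally on $w$, Assumption~\ref{as:G} gives $\|D-D'\|_p\le2G|t|$. Also $\|t^2\|_2\le\sqrt3/d$. By Lemmas~\ref{lem:smooth} and~\ref{lem:bias}, the clipping bias along $v$ is
\[
 d\,|\E[tR(D)]|=\frac d2\,|\E[t(R(D)-R(D'))]|\le\sqrt6\,\epsilon .
\]
Outliers change the mean along $v$ by at most $2\eta\tau\E|t|\le2\sqrt2\,\epsilon$, because $\tau\le\sqrt{2d}\,\epsilon/\eta$. The expected sampling error is at most $\tau\eta/\sqrt{2d}\le\epsilon$. These three terms sum to less than $7\epsilon$.
\end{proof}

\subsection{Guarantee under Adaptive Contamination}

Here $T=\sqrt k$. Set $\ell=\lfloor k/2\rfloor\ge k/3$, $h=\epsilon/(H\sqrt d)$ and $\lambda=\sqrt3\,\epsilon/\eta$. At a point $x$, for each new sample, draw one uniform $y\in\Ball(x,\delta)$ and independent $w_1,\dots,w_\ell\sim\mathcal N(0,I_d)$. With $D$ as in \eqref{eq:Z}, form
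\[
 X=\frac1\ell\sum_{j=1}^\ell D(w_j)w_j .
\]
For a clean sample, Gaussian integration by parts gives $\E X=\E\nabla f_\delta(x+hw_1)$, which is within $\epsilon$ of $\nabla f_\delta(x)$.

Fix a unit vector $v$ and write $t_j=\ip{w_j}v$. We compare
\[
 Y=\ip Xv=\frac1\ell\sum_jt_jD(w_j)\qquad\text{with}\qquad Y'=\frac1\ell\sum_jt_jD(w_j-t_jv).
\]
The $t_j$ are independent of the vectors $w_j-t_jv$. Hence $Y'$ is symmetric and $\E R(Y')=0$. Assumption~\ref{as:G} gives $\|Y-Y'\|_p\le G\|t_1^2\|_p\le\sqrt3G$.

Given $(\xi,y)$, the map $w\mapsto D(w-\ip wv v)$ is odd and $L(\xi)$-Lipschitz. The Gaussian Poincar\'e inequality gives $\E[Y'^2\mid\xi,y]\le L(\xi)^2/\ell$, so $\|Y'\|_p\le\sqrt3L/\sqrt k$. Thus $\|Y\|_p$ and $\|Y'\|_p$ are both at most $\sqrt3G(1+\kappa/\sqrt k)=\lambda\rho^{1/p}$. Lemma~\ref{lem:bias} now yields
\[
 \big|\E[Y]_\lambda-\ip{\nabla f_\delta(x)}v\big|\le(1+\sqrt6)\epsilon .
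\]

In each of the $M$ iterations of Lemma~\ref{lem:descent}, use $b=\lfloor N/M\rfloor$ new samples. The hypothesis on $N$ gives $b\ge5d/\eta^2$. Let $A(v)$ be the average of $[\ip Xv]_\lambda$ over these samples, and obtain $\hat g_t$ from Lemma~\ref{lem:net}.

Before corruption, the $b$ terms are conditionally i.i.d. By Hoeffding's lemma, the expected maximum over $\mathcal V$ of the deviation of $A(v)$ from its mean is at most
\[
 \lambda\sqrt{2\log(2\cdot5^d)/b}\le\sqrt3\,\epsilon .
\]
Corrupting a fraction $\eta_t$ of the batch changes each $A(v)$ by at most $2\lambda\eta_t$. Since $Mb\ge N/2$, we have $\frac1M\sum_t\eta_t\le2\eta$. The average expected gradient error is therefore $O(\epsilon)$, and Lemma~\ref{lem:descent} proves the bound on $\cR_{\rm ad}$. \qed

\subsection{Guarantee with Isotropic Directions}

Set $n=\lceil(\log N)/14\rceil$ and take $T=n$. This suffices because $\cE(n)\le\sqrt{14}\,\cE(\log N)$. Put $t=\eta/\rho=(1+\kappa/n)^{-1}$. Use \eqref{eq:Z} with $\theta=\eta/\epsilon$, and choose $h$ so that $\zeta=t^2\rho/\sqrt d$. Then
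\[
 \theta G=t\rho^{1/p}\le1,\qquad \theta L/n\le\rho^{1/p}.
\]
Define the polynomial
\[
 \Pi(q)=\Prob(\mathrm{Bin}(2n,q)\ge n)=\sum_{j=n}^{2n}c_jq^j .
\]
Expanding the binomial probabilities shows that $\sum_j|c_j|\le9^n$. On $[0,1]$ we have $0\le\Pi\le1$, and Markov's inequality gives $1-\Pi(q)\le2(1-q)$.

Let $z$ be as in Lemma~\ref{lem:char} for the contaminated law, and set $q=e^{-\|z\|^2/(2n^2)}$. For a unit vector $v$ and $a=\ip zv$, we will estimate $\Psi(v)=\E[\Pi(q)\sin a]$.

\emph{Bias.} Replacing the contaminated law by the clean law changes $\Psi(v)$ by at most $2\eta$. We work with the clean law in the next three estimates.

First, \eqref{eq:lin} gives $|\E\sin a-\ip mv|\le4\eta$.

Second, average \eqref{eq:real} over $w\sim\mathcal N(0,I/n^2)$. The Gaussian Poincar\'e inequality gives $\|D(w)\|_p\le L/n$. Hence $\E[1-q]\le2\rho$ and $\E[1-\Pi(q)]\le4\rho$.

Third, $1-(\sin r)/r\ge1/7$ for $|r|\ge1$. So for $u\in[t,1]$, \eqref{eq:real} gives
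\[
 \Prob(|a|\ge u)\le7\int_0^1\big(1-\re\Phi_{\cP}(sv/u)\big)\,ds\le7\big(\rho(t/u)^p+\zeta/u\big)\le14\rho(t/u)^p .
\]
The last two estimates imply
\[
 \big|\E[(1-\Pi(q))\sin a]\big|\le t\,\E[1-\Pi(q)]+\int_t^1\Prob(|a|\ge u)\,du\le4\eta+\frac{14\eta}{p-1}.
\]
Altogether, $|\Psi(v)-\ip mv|\le24\eta/(p-1)$ under the contaminated law.

\emph{Estimation.} For $j=n,\dots,2n$, draw $w_j\sim\mathcal N(0,jI/n^2)$ and query $Z(w_j)$ with a new sample. This is an isotropic two-point query, since $w_j$ is a random radius times an independent uniform direction.

Let $W_j(v)$ be the ratio of the densities of $\mathcal N(v,jI/n^2)$ and $\mathcal N(0,jI/n^2)$ at $w_j$. Then
\[
 \E[W_j(v)\im Z(w_j)]=\E[q^j\sin a],\qquad \E W_j(v)^2=e^{n^2/j}\le e^n .
\]
Thus $\sum_jc_jW_j(v)\im Z(w_j)$ has mean $\Psi(v)$ and variance at most $81^ne^n\le e^{6n}$. The same queries serve every $v$.

By Chebyshev's inequality, the average of $\lceil4e^{6n}/\eta^2\rceil$ copies is within $\eta$ of $\Psi(v)$ with probability at least $3/4$. The median of $C(d+\log(1/\eta))$ such averages is within $\eta$ of $\Psi(v)$ for all $v\in\mathcal V$ with probability at least $1-\eta$. Divide these medians by $\theta$ and apply Lemma~\ref{lem:net}. Since $\|\hat g\|\le G$ always, we obtain
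\[
 \E\|\hat g-\nabla f_\delta(x)\|\le\frac{100\,\epsilon}{p-1}+2G\eta\le\frac{102\,\epsilon}{p-1}.
\]
Finally, $(n+1)e^{6n}\le e^{7n}\le e^7\sqrt N$. The $M$ iterations of Lemma~\ref{lem:descent} therefore use at most $CM\sqrt N\,\eta^{-2}(d+\log(1/\eta))$ samples. This is at most $N$ under the hypothesis of Theorem~\ref{thm:upper}, which proves the bound on $\cR_{\rm iso}$. \qed

\end{document}
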